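# Minimax Rates for Panel Models with Jumps in the Slope Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the slopes of a panel model can be estimated when they jump at unknown dates and the regressors may be endogenous. Under a tail condition on interval sums of the moment conditions, with no further restriction on dependence, we obtain upper and lower bounds for the mean square error that match for every sample size, number of jumps and confidence level. The upper bound removes a polynomial factor in the cross-section size and a logarithmic factor in the time dimension from the wavelet rate of Bada et al. (2022). If the units are independent and at least logarithmically many, second moments suffice, and each slope attains the Gaussian minimax rate for its own number of jumps, however the other parameters vary. The estimators need neither the number of jumps nor a bound on their size or spacing, and they are computed in linear time.

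## 1 Introduction

In a panel that covers many periods, regression coefficients are unlikely to stay constant, and they have no reason to change together. For $i=1,\dots,n$ and $t=1,\dots,T$, consider the model

$$Y_{it}=\sum_{p=1}^P X_{it,p}\beta_{t,p}+\alpha_i+\theta_t+e_{it},\tag{1}$$

where $\alpha_i$ and $\theta_t$ are individual and time effects. The error may be correlated with the regressors, and the $p$th slope is a step function with an unknown number $S_p$ of jumps.

Bada, Kneip, Liebl, Mensinger, Gualtieri and Sickles (2022) estimate this model by structure adapted wavelets (SAW). They assume that normalized interval sums of the instrument-error products have tails of order $\exp(-cx^\delta)$. Their Theorem 1 gives uniform consistency and a mean square error of order

$$\frac{\min\{(\bar S+1)\log T,\;T\}}{T}\left(\frac{\log^{2/\delta}T}{n}\right)^{\kappa},\qquad 0<\kappa<1,\tag{2}$$

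where $\bar S$ counts the jumps of all parameters in the differenced model.

We improve this theorem in two directions. First, let $S\le\bar S$ be the number of distinct jump dates. Under the same type of tail condition, and at any fixed confidence level, we attain the rate

$$\frac1{nT}\times\begin{cases}1,&S=0,\\ (\log\log T)^{2/\delta},&S=1,\\ S\log^{2/\delta}(eT/S),&S\ge2,\end{cases}\tag{3}$$

and we prove that it is optimal. The bounds hold in finite samples, extend to polynomial tails, and are also sharp in the confidence level. Second, for independent units we remove the tail condition and decouple the coefficients. With second moments only, the $p$th slope attains (3) with $\delta=2$ and with $S_p$ in place of $S$, even if all other parameters change in every period. This requires $n\ge C\log T$, a condition that we show cannot be weakened in general.

The panel literature has concentrated on dating the breaks. Following the time series work of Bai and Perron (1998), Qian and Su (2016) treat common breaks, Kaddoura (2025) treats coefficient-specific breaks, and Kaddoura (2026) treats kinks. These papers recover the dates as $n\to\infty$, provided that the changes are large enough. Optimal dating in a single series with independent errors is studied by Verzelen et al. (2023).

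The closest results on squared error also concern a single series with independent errors. For Gaussian noise, the rates (3) with $\delta=2$ are given by Gao, Han and Zhang (2020, Theorem 4.1), the case $S\ge2$ going back to earlier work such as Birgé and Massart (2001). Gao et al. also prove a lower bound of order $\log^{2/\delta}T$ for two jumps when $\delta\le 2$. Their upper bounds rest on least squares and independence, and neither is available in our setting. To our knowledge, sharp rates have not been obtained under interval tail conditions alone, nor for one slope in (1) when the others are unrestricted.

Our construction uses several existing ideas. Fitting parsimonious functions under multiscale constraints is due to Davies and Kovac (2001), Frick, Munk and Sieling (2014) and, for dyadic blocks, Pein, Sieling and Munk (2017). Li, Guo and Munk (2019) obtain the order $(S+1)\log T/T$ for such fits by comparing step functions on their common intervals of constancy. We let the threshold decrease with the number of jumps, as in Abramovich et al. (2006), and compare the resulting fits in the manner of Lepski (1990). A single use of Markov's inequality handles the dependence, much as in Wang and Ramdas (2022). To decouple the slopes, we combine determinant weighting (Aranovskiy et al., 2017; Dereziński and Mahoney, 2019) with the median-of-means intervals of Devroye et al. (2016).

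Section 2 introduces the estimator and gives its rate. Section 3 treats the slopes one at a time, Section 4 contains the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and Estimation Procedure

### 2.1 Model

Put $d=2P+1$, $\underline X_{it}=(X_{it}',-X_{i,t-1}',1)'$ and $\gamma_t=(\beta_t',\beta_{t-1}',\Delta\theta_t)'$. Like Bada et al. (2022), we difference (1) to obtain

$$\Delta Y_{it}=\underline X_{it}'\gamma_t+\Delta e_{it},\qquad t=2,\dots,T,\tag{4}$$

and we suppose that instruments $Z_{it}\in\mathbb R^d$ are available.

We call $\tau$ a *jump date* if $\beta_{\tau+1}\ne\beta_\tau$, or if $\tau\ge2$ and $\Delta\theta_{\tau+1}\ne\Delta\theta_\tau$. The number of jump dates is $S$. Accuracy is measured by

$$\mathrm{MSE}_p=\frac1T\sum_{t=1}^T(\hat\beta_{t,p}-\beta_{t,p})^2 .$$

### 2.2 Dyadic Blocks and Tail Functions

A *block* is a set $\{(m-1)2^j+1,\dots,m2^j\}\subset\{1,\dots,T\}$ with integers $m\ge1$ and $j\ge0$. There are fewer than $2T$ blocks, and they have $L=\lfloor\log_2T\rfloor+1$ different lengths. For an interval $A$ of dates, $I(A)$ denotes the leftmost of the longest blocks in $A$. The *edge blocks* of $A$ are the first two and the last two blocks of each length that lie in $A$.

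A *tail function* is a nondecreasing map $\phi:[1,\infty)\to[1,\infty)$ such that, for some $K\ge1$ and $0\le\eta<1/2$,

$$\phi(xy)\le Kx^\eta\phi(y)\qquad\text{for all }x,y\ge1.\tag{5}$$

For a random variable $V$, we write $V\preceq\sigma$ if $|V|\le\sigma\phi(U)$ for some random variable $U\ge1$ with $EU\le2$. Two cases are of main interest.

- *Exponential tails:* $\phi(y)=\log^{1/\delta}(ey)$ with $\delta>0$. If $\Pr(|V|\ge x)\le\delta_0\exp(-\delta_1x^\delta)$ for all $x>0$, then $V\preceq\sigma$ for some $\sigma=\sigma(\delta_0,\delta_1,\delta)$. To see this, take $U=\exp(|V/\sigma|^\delta)$.
- *Polynomial tails:* $\phi(y)=y^{1/q}$ with $q>2$. If $E|V|^q\le\sigma^q$, then $V\preceq\sigma$, with $U=1+|V/\sigma|^q$.

We fix an error probability $\varepsilon\in(0,1/4]$ and define

$$\rho(0)=\phi^2\Big(\frac1\varepsilon\Big),\qquad \rho(1)=\phi^2\Big(\frac{\log(eT)}\varepsilon\Big),\qquad \rho(S)=S\,\phi^2\Big(\frac T{S\varepsilon}\Big)\quad(S\ge2).\tag{6}$$

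For exponential tails and fixed $\varepsilon$, the quantity $\rho(S)/(nT)$ has the order (3).

### 2.3 Step-Up Estimation of $\beta_t$

Fix $p$. We first compute one estimate $b_I$ of the $p$th slope on each block $I$, and then merge these estimates into a path.

**Block estimates.** If $|I|\ge2$, let $W_I$ be $I$ without its first date. If $I=\{t\}$, let $W_I=\{\max(t,2)\}$. In both cases $|W_I|\ge|I|/2$. Put $p_I=p$, except that $p_{\{1\}}=P+p$. If the $p$th slope is constant on $I$, its value there equals $\gamma_{t,p_I}$ for every $t\in W_I$. Define

$$Q_I=\frac1{n|W_I|}\sum_{i=1}^n\sum_{t\in W_I}Z_{it}\underline X_{it}',\qquad \tilde\gamma_I=Q_I^{-1}\frac1{n|W_I|}\sum_{i=1}^n\sum_{t\in W_I}Z_{it}\Delta Y_{it},$$

with $\tilde\gamma_I=0$ if $Q_I$ is singular. Let $b_I$ be coordinate $p_I$ of $\tilde\gamma_I$, truncated to $[-R,R]$. The bound $R\le\infty$ is specified in Assumption B.

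**Merging.** A *fit* is a partition of $\{1,\dots,T\}$ into intervals, called cells, together with a vector $g\in\mathbb R^T$ that is constant on each cell. A boundary between two cells is a *cut*. If a block $I$ lies in a cell, $g_I$ denotes the value of $g$ on $I$.

The *levels* are $k=0,1,2,4,8,\dots,\bar k$, where $\bar k$ is the smallest power of two with $\bar k\ge T$. Choose a scale $v>0$ and put

$$\lambda_k=\phi\Big(\frac{48T}{k\varepsilon}\Big)\quad(k\ge1),\qquad\lambda_0=\lambda_1,\qquad\nu=\phi\Big(\frac{48L}\varepsilon\Big).$$

A fit is *admissible at level $k$* if

- (a) it has at most $k$ cuts;
- (b) $\sqrt{|I|}\,|b_I-g_I|\le v\lambda_k$ for every block $I$ that lies in a cell;
- (c) in case $k\le1$, also $\sqrt{|I|}\,|b_I-g_I|\le v\nu$ for every edge block $I$ of a cell.

A level is *feasible* if it has an admissible fit. The level $\bar k$ is always feasible, with singleton cells and $g_t=b_{\{t\}}$. At each feasible level, select an admissible fit $g^k$ by any measurable rule. At level zero, select the admissible constant nearest to $b_{I_0}$, where $I_0=I(\{1,\dots,T\})$. The *step-up estimator* is

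$$\hat f=g^{\hat k},\qquad \hat k=\min\{k:\text{ all levels }k'\ge k\text{ are feasible}\}.\tag{7}$$

We set $\hat\beta_{t,p}=\hat f_t$, using $v=s/\sqrt n$ for a tuning constant $s$.

The smallest feasible level may have too generous a threshold when there are many small jumps. Rule (7) guards against this: it links $\hat f$, through a chain of admissible fits, to the level that suits the true number of jumps.

**Proposition 1.** *The estimator can be computed from fewer than $2T$ IV fits, in $O(nT)$ arithmetic operations. The merging step takes $O(T)$ operations.*

### 2.4 Assumptions and Main Results

We write $\|\cdot\|$ for the Euclidean or spectral norm and $s_{\min}$ for the smallest singular value. The letters $c$, $C$ and $C_0$ denote positive constants that depend only on $P$, the tail function, and the constants $c_0$ and $M$ introduced below.

**Assumption A (data dimensions).** $P$ is fixed, while $n\ge1$ and $T\ge2$ are arbitrary.

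**Assumption B (regressors and instruments).** For some $c_0>0$, one of the following holds.

- (i) With probability at least $1-\varepsilon_0$, all blocks satisfy $s_{\min}(Q_I)\ge c_0$. In this case we set $R=\infty$.
- (ii) All slopes lie in a known interval $[-R,R]$, and every block satisfies $R\sqrt{n|I|}\,\mathbf 1\{s_{\min}(Q_I)<c_0\}\preceq\sigma$. In this case we set $\varepsilon_0=0$.

**Assumption C (tails of interval sums).** $E(Z_{it}\Delta e_{it})=0$ for all $i$ and $t$, and every interval $W\subset\{2,\dots,T\}$ satisfies

$$\Xi_W:=\frac1{\sqrt{n|W|}}\Big\|\sum_{i=1}^n\sum_{t\in W}Z_{it}\Delta e_{it}\Big\|\preceq\sigma .$$

**Discussion of assumptions.** With exponential tails, Assumption C follows from Assumption C of Bada et al. (2022), applied to each instrument. It restricts each sum separately and says nothing about their joint law.

Assumption B(i) is the counterpart of their rank condition. We use singular values because $Q_I$ need not be symmetric. They state the condition for blocks with a nonzero wavelet coefficient, although their estimator inverts the matrix of every block.

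Assumption B(ii) allows $Q_I$ to be singular on short blocks, and so covers small $n$, including $n=1$. It holds if $s_{\min}(EQ_I)\ge2c_0$ and $\sqrt{n|I|}\,\|Q_I-EQ_I\|\preceq c_0\sigma/R$.

Both of our upper bounds rest on the following lemma, which applies to arbitrary block estimates.

**Lemma 1.** *Let $f\in\mathbb R^T$ be constant on the cells of a nonrandom partition $\Pi_0$ with $S$ cuts. Call a block clean if it lies in a cell of $\Pi_0$. Suppose that there are random variables $U_I\ge1$ with $EU_I\le2$, and an event $\Omega$ on which*

$$\sqrt{|I|}\,|b_I-f_I|\le v\phi(U_I)\qquad\text{for all clean blocks }I.\tag{8}$$

*Then, with probability at least $\Pr(\Omega)-\varepsilon$,*

$$\max_t|\hat f_t-f_t|\le2v\lambda_1\qquad\text{and}\qquad\|\hat f-f\|^2\le Cv^2\rho(S).$$

**Theorem 1 (step-up estimator).** *Let Assumptions A, B and C hold, and let $s\ge C_0\sigma$. Then for each $p$, with probability at least $1-\varepsilon-\varepsilon_0$,*

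$$\text{(i)}\quad\max_t|\hat\beta_{t,p}-\beta_{t,p}|\le\frac{2s\,\phi(48T/\varepsilon)}{\sqrt n},\qquad\qquad\text{(ii)}\quad\mathrm{MSE}_p\le\frac{Cs^2\rho(S)}{nT}.$$

The proof shows that $S$ may be replaced by any upper bound not exceeding $T-1$. The same bounds hold for $\Delta\theta_t$ under B(i), if one uses the last coordinate of $\tilde\gamma_I$.

**Remark 1 (comparison with the SAW rate).** No constants need to be known for an asymptotic statement. Take exponential tails, $\varepsilon_0\to0$, $\varepsilon=1/(4\log(eT))$, and any sequence $s\to\infty$. Then

$$\mathrm{MSE}_p=O_p\left(\frac{s^2(S+1)}{nT}\log^{2/\delta}\frac{eT\log(eT)}{S+1}\right).$$

For $T\to\infty$ this follows from (ii). For fixed $T$ it follows from constraint (b) on the singleton blocks. The ratio of this bound to (2) is at most

$$Cs^2\Big(\frac{\log^{2/\delta}T}n\Big)^{1-\kappa}\max\Big\{\frac1{\log T},\frac{S+1}T\Big\}.$$

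In the large-$n$ regime of Bada et al. (2022), $n$ grows faster than every power of $\log T$. With $s=\log n$, for instance, the ratio then tends to zero for every $\kappa<1$.

**Remark 2 (fixed $n$).** For fixed $n$, Bada et al. (2022) require a bounded number of jumps, and the discussion of their Assumption B confines these to a dyadic grid with $(\log T)^{O(1)}$ cells. Under B(ii), Theorem 1 allows any number of jumps at any dates. The two fixed-$n$ rates therefore refer to different classes of paths.

## 3 Coefficient-Specific Estimation Procedure

In Theorem 1, as in (2), each slope pays for the jumps of all parameters. For independent units we avoid this by changing the block estimates.

**Assumption D (independent units).**

- (i) The arrays $(\underline X_{it},Z_{it},\Delta e_{it})_{2\le t\le T}$ are independent across $i$, and $E(Z_{it}\Delta e_{it})=0$.
- (ii) The matrix $\bar Q_t=E(Z_{it}\underline X_{it}')$ does not depend on $i$, $\det\bar Q_t\ge c_0>0$, and every entry of $Z_{it}\underline X_{it}'$ has second moment at most $M$.
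- (iii) For all $i$, all coordinates $a$ and all nonrandom weights $w_t$, we have $E\big(\sum_tw_tZ_{it,a}\Delta e_{it}\big)^2\le\sigma^2\sum_tw_t^2$.

Part (iii) holds if the autocovariances of $Z_{it}\Delta e_{it}$ are uniformly absolutely summable. The regressors may be endogenous, nonstationary and arbitrarily persistent.

### 3.1 Separating the Coefficients

Divide the units into $\lfloor n/d\rfloor$ disjoint *teams* of $d$ units. For a team $\mathcal T$, let

$$D_{\mathcal Tt}=\det\Big(\sum_{i\in\mathcal T}Z_{it}\underline X_{it}'\Big).$$

Let $N_{\mathcal Tt,a}$ be the same determinant with column $a$ replaced by $\sum_{i\in\mathcal T}Z_{it}\Delta Y_{it}$. By Cramer's rule, $N_{\mathcal Tt,a}/D_{\mathcal Tt}$ is the team's IV estimate of $\gamma_{t,a}$. This ratio need not have a mean, but its numerator and denominator satisfy an exact moment condition that involves no other coefficient.

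**Lemma 2.** *Under Assumption D, $N_{\mathcal Tt,a}=D_{\mathcal Tt}\gamma_{t,a}+\zeta_{\mathcal Tt,a}$, where for every interval $W$*

$$E\zeta_{\mathcal Tt,a}=0,\qquad E\Big(\sum_{t\in W}\zeta_{\mathcal Tt,a}\Big)^2\le C\sigma^2|W|,\qquad ED_{\mathcal Tt}\ge c_0,\qquad ED_{\mathcal Tt}^2\le C.$$

### 3.2 Estimation of a Single Slope

Let $\bar G$ be the smallest power of two with $\bar G\ge\log(T/\varepsilon)$. For each $G\in\{1,2,4,\dots,\bar G\}$, form $G$ disjoint groups of $\lfloor n/(dG)\rfloor$ consecutive teams. For each block $I$ and each group, compute

$$\sum_{\mathcal T}\sum_{t\in W_I}N_{\mathcal Tt,p_I}\Big/\sum_{\mathcal T}\sum_{t\in W_I}D_{\mathcal Tt},\tag{9}$$

where $\mathcal T$ runs over the group. A ratio with zero denominator is set to zero.

Let $H_{I,G}$ be the closed interval of length $s\sqrt{G/(n|I|)}$ centered at a median of these $G$ ratios. Let $b_I$ be the midpoint of $\bigcap_{G\ge G_0}H_{I,G}$, where $G_0$ is the smallest value for which this intersection is nonempty. Finally, apply (7) with $v=s/\sqrt n$ and $\phi(y)=\sqrt{\log(ey)}$. The total cost is again $O(nT)$.

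**Theorem 2 (coefficient-specific estimator).** *Let Assumptions A and D hold, with $s\ge C_0\sigma$ and $n\ge C_0\log(T/\varepsilon)$. Then, whatever the other slopes and the time effects are, with probability at least $1-2\varepsilon$ we have $\max_t|\hat\beta_{t,p}-\beta_{t,p}|\le Cs\sqrt{\log(T/\varepsilon)/n}$ and*

$$\mathrm{MSE}_p\le\frac{Cs^2}{nT}\times\begin{cases}\log(e/\varepsilon),&S_p=0,\\ \log\big(e\log(eT)/\varepsilon\big),&S_p=1,\\ S_p\log\big(eT/(S_p\varepsilon)\big),&S_p\ge2.\end{cases}$$

Suppose, for example, that the first slope is constant while the second changes in every period. The bound (2) then does not decrease with $T$. Theorem 2 gives the order $1/(nT)$ for the first slope, although the estimator is not told that this slope is constant.

## 4 Optimality of the Rates

In this section an estimator is any measurable function of the data. It may depend on $S$, $\sigma$, $\phi$ and $\varepsilon$.

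**Theorem 3 (lower bound under Assumption C).** *Fix a tail function, $n\ge1$, $T\ge2$, $0\le S\le T-1$ and $\varepsilon\in(0,1/4]$. Fix any nonrandom regressors and instruments with $\|X_{it}\|,\|Z_{it}\|\le M$. For every estimator, the event*

$$\mathrm{MSE}_1\ge\frac{c\,\sigma^2\rho(S)}{nT}$$

*has either*

- *(i) probability at least $2\varepsilon$ in some model that satisfies Assumption C and has no jumps, or*
- *(ii) probability at least $1/2$ in some model that satisfies Assumption C and has at most $S$ jump dates.*

*For exponential tails, the same holds with all slopes in $[-R,R]$, if $\sigma$ in the displayed bound is replaced by $\min\{\sigma,R\sqrt n/\phi(1/\varepsilon)\}$.*

The design may be any bounded nonrandom design that satisfies Assumption B. Hence Theorem 1(ii) is sharp in $n$, $T$, $S$ and $\varepsilon$ simultaneously.

**Remark 3.** The two alternatives explain why our thresholds involve $\varepsilon$. Let $\phi$ be unbounded, and suppose that an estimator has $\mathrm{MSE}_1\le C\sigma^2/n$ with probability above $1/2$ in every model. Take $S=T-1$ and a small fixed $\varepsilon$. Then (ii) fails, so in some model without jumps the error exceeds a multiple of $1/n$ with probability at least $2\varepsilon$. Thus no estimator is uniformly rate optimal in the $O_p$ sense for both $S=0$ and $S=T-1$.

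For independent units, put $\rho_*(0)=1$, $\rho_*(1)=\log(e\log(eT))$ and $\rho_*(S)=S\log(eT/S)$ for $S\ge2$.

**Theorem 4 (lower bounds under Assumption D).** *Let all $X_{it,p}$ be independent symmetric signs, and let $Z_{it}=\underline X_{it}$. The following statements hold for every estimator.*

- *(i) For each $0\le S\le T-1$, there is a model satisfying Assumption D, with $S_1\le S$, in which $\mathrm{MSE}_1\ge c\sigma^2\rho_*(S)/(nT)$ with probability at least $c$.*
- *(ii) If $n\le\log_2T$, there is a model satisfying Assumption D, with $S_1\le2$, in which $\mathrm{MSE}_1\ge\sigma^2T^{1/n}/(32T)$ with probability at least $1/4$.*

Part (i) is the Gaussian bound of Gao et al. (2020), stated in probability and for a panel. It shows that Theorem 2 is rate optimal for each small fixed $\varepsilon$. The ratio of the bound in (ii) to $\log T/(nT)$ diverges whenever $n=o(\log T)$. The condition on $n$ in Theorem 2 therefore cannot be weakened in order, even for two jumps.

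## 5 Conclusion

Under a tail condition on interval sums, the minimax mean square error in model (1) has order $\rho(S)/(nT)$. It is attained with $O(T)$ local fits, the same order as for the SAW method. With independent units, each slope can be estimated at the rate that would apply if the errors were Gaussian and all other parameters were known.

Our constants are conservative. Exact rate optimality requires an upper bound on $\sigma$ and on the design constants; without one, an arbitrarily slowly diverging factor is lost. We have not studied data-driven calibration or numerical performance.

## Appendix: Proofs

### A.1 Elementary facts

We use three rules for the relation $\preceq$.

- **(R1)** If $|V|\le\sigma\phi(U)$ with $U\ge1$ and $EU\le A$, then $V\preceq KA\sigma$. Replace $U$ by $\max(1,U/A)$ and apply (5).
- **(R2)** If $V_1\preceq\sigma_1$ and $V_2\preceq\sigma_2$, then $|V_1|+|V_2|\preceq4K(\sigma_1+\sigma_2)$. Apply (R1) to $\max(U_1,U_2)$.
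- **(R3)** If $|V|\le\sigma\phi(y)$ and $\Pr(V\ne0)\le A/y$ for numbers $y,A\ge1$, then $V\preceq2KA\sigma$. Apply (R1) with $U=y$ on $\{V\ne0\}$ and $U=1$ elsewhere.

Among three consecutive blocks of equal length, two unite to form a longer block. An interval $A$ therefore contains at most two blocks of length $|I(A)|$. This has two consequences:

- **(F1)** $|A|<4|I(A)|$.
- **(F2)** If $A$ lies in an interval $B$ and shares its left or its right endpoint with $B$, then $I(A)$ is an edge block of $B$.

If $g$ and $h$ are both constant on the cells $A$ of a partition, (F1) gives

$$\|g-h\|^2\le4\sum_A|I(A)|\Big(|g_{I(A)}-b_{I(A)}|+|h_{I(A)}-b_{I(A)}|\Big)^2.\tag{10}$$

### A.2 Proof of Lemma 1

*Step 1: the good event.* There are fewer than $2T$ blocks, and an interval has at most $4L$ edge blocks. By Markov's inequality, each of the following statements fails with probability at most $\varepsilon/3$.

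- (E1) The sum of $U_I$ over the clean blocks is at most $12T/\varepsilon$.
- (E2) If $S\le1$, the sum of $U_I$ over the edge blocks of the cells of $\Pi_0$ is at most $48L/\varepsilon$.
- (E3) If $S=0$, then $U_{I_0}\le6/\varepsilon$.

From now on, assume that these statements and (8) hold. The rest of the proof is deterministic.

Every singleton is clean and lies in a cell of every fit. By (b), (8) and (E1),

$$|\hat f_t-f_t|\le v\lambda_{\hat k}+v\phi(12T/\varepsilon)\le2v\lambda_1.$$

This is the first assertion.

*Step 2: every level $k\ge\max(2,2S)$ is feasible.* Call a clean block *exceptional* if $U_I>48T/(k\varepsilon)$. By (E1), there are at most $k/4$ exceptional blocks.

Start from the fit $(\Pi_0,f)$. Cut each exceptional block of length at least two in the middle. Make each exceptional singleton $\{t\}$ a cell of its own, and give it the value $b_{\{t\}}$. The new fit has at most $S+k/2\le k$ cuts.

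Any block inside one of its cells is clean. Either it is not exceptional, and then (8) gives (b), or it is a singleton that is fitted exactly. The fit is therefore admissible.

*Step 3: the cases $S\le1$.* By (E1) and (E2), the fit $(\Pi_0,f)$ is admissible at levels $S$ and $1$. Together with Step 2, this gives $\hat k\le S$.

Let $S=0$. The admissible constants form an interval containing the true value, and $\hat f$ is the projection of $b_{I_0}$ onto this interval. By (F1), (8) and (E3),

$$\|\hat f-f\|^2\le T(b_{I_0}-f_{I_0})^2\le4v^2\phi^2(6/\varepsilon)\le Cv^2\rho(0).$$

Let $S=1$. The partition of $\hat f$ and $\Pi_0$ have at most one cut each, so their common refinement has at most three cells. Each such cell $A$ shares an endpoint with the cell that contains it in either partition. By (F2), $I(A)$ is an edge block for both partitions. Now (10), (c), (8) and (E2) give

$$\|\hat f-f\|^2\le 12(2v\nu)^2\le Cv^2\rho(1).$$

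*Step 4: the case $S\ge2$.* Let $k^*$ be the smallest level that is at least $\min(2S,\bar k)$. Then $S<k^*<4S$. Step 2 and the feasibility of $\bar k$ give $\hat k\le k^*$.

We first compare $g^{k^*}$ with $f$. The common refinement of their partitions has at most $k^*+S+1\le2k^*$ cells. The blocks $I(A)$ of these cells are clean and distinct. By (E1), the $j$th largest of the associated variables $U_{I(A)}$ is at most $12T/(j\varepsilon)$. By (5), its image under $\phi$ is at most $K(2k^*/j)^\eta\lambda_{k^*}$. Since $2\eta<1$, inequality (10) yields

$$\|g^{k^*}-f\|^2\le4v^2\lambda_{k^*}^2\sum_{j=1}^{2k^*}\Big(1+K(2k^*/j)^\eta\Big)^2\le Cv^2k^*\lambda_{k^*}^2.\tag{11}$$

Next, let $k^-<k$ be consecutive levels between $\hat k$ and $k^*$. Both are feasible by the definition of $\hat k$. The common refinement of their fits has at most $k^-+k+1\le2k$ cells. Moreover,

$$\lambda_k\le\lambda_{k^-}\le\phi\Big(\frac{96T}{k\varepsilon}\Big)\le K(2k^*/k)^\eta\lambda_{k^*}.$$

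Constraint (b) holds for both fits on every block $I(A)$ of the refinement, whether or not that block is clean. Hence (10) gives

$$\|g^{k^-}-g^k\|\le\sqrt{32k}\;v\lambda_{k^-}\le Cv\lambda_{k^*}(k^*)^\eta k^{1/2-\eta}.$$

The levels double and $\eta<1/2$, so summing over them gives $\|\hat f-g^{k^*}\|\le Cv\lambda_{k^*}\sqrt{k^*}$. Together with (11),

$$\|\hat f-f\|^2\le Cv^2k^*\lambda_{k^*}^2\le Cv^2S\,\phi^2\Big(\frac{48T}{S\varepsilon}\Big)\le Cv^2\rho(S).\qquad\square$$

### A.3 Proof of Theorem 1

Let $f_t=\beta_{t,p}$, and let $\Pi_0$ be a partition with $S$ cuts that has a cut after every jump date. If $I$ is clean, then $\gamma_t$ is constant on $W_I$. On the event $s_{\min}(Q_I)\ge c_0$, equation (4) shows that $\tilde\gamma_I$ is within $\Xi_{W_I}/(c_0\sqrt{n|W_I|})$ of this constant. Truncation does not increase the error, so

$$\sqrt{n|I|}\,|b_I-f_I|\le\sqrt2\,\Xi_{W_I}/c_0.$$

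Under B(i), Assumption C now gives (8) with $v=s/\sqrt n$ and $\Pr(\Omega)\ge1-\varepsilon_0$. Under B(ii), we always have

$$\sqrt{n|I|}\,|b_I-f_I|\le\sqrt2\,\Xi_{W_I}/c_0+2R\sqrt{n|I|}\,\mathbf 1\{s_{\min}(Q_I)<c_0\}.$$

By (R2), the right side is $\preceq C_0\sigma$, so (8) holds with $\Pr(\Omega)=1$. In both cases Lemma 1 completes the proof. $\square$

### A.4 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* By (4) and linearity in column $a$, the decomposition holds with $\zeta_{\mathcal Tt,a}$ equal to the determinant whose column $a$ is replaced by $\sum_{i\in\mathcal T}Z_{it}\Delta e_{it}$.

Expand this determinant linearly in every column. A term in which a unit occurs twice has two parallel columns and vanishes. Thus

$$\zeta_{\mathcal Tt,a}=\sum_{(i_1,\dots,i_d)}\sum_\pi\operatorname{sgn}(\pi)\,Z_{i_at,\pi(a)}\Delta e_{i_at}\prod_{b\ne a}Z_{i_bt,\pi(b)}\underline X_{i_bt,b},$$

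where $(i_1,\dots,i_d)$ runs over the orderings of the team and $\pi$ over the permutations of $\{1,\dots,d\}$.

Fix one of these $(d!)^2$ terms, and call its product over $b\ne a$ the weight $w_t$. The sequence $(w_t)$ is independent of unit $i_a$, and $Ew_t^2\le M^{d-1}$. The term therefore has mean zero. Conditioning on $(w_t)$ and applying D(iii), its sum over $W$ has second moment at most $\sigma^2M^{d-1}|W|$. Minkowski's inequality gives the bound for $\zeta$.

The same expansion of $D_{\mathcal Tt}$ gives $ED_{\mathcal Tt}=d!\det\bar Q_t\ge c_0$ and $ED_{\mathcal Tt}^2\le(d!)^4M^d$. $\square$

*Proof of Theorem 2.* Let $f_t=\beta_{t,p}$, and let $\Pi_0$ have cuts only at the $S_p$ jumps of this slope. Fix a clean block $I$, write $W=W_I$, and consider a group of $m=\lfloor n/(dG)\rfloor$ teams.

By Lemma 2, the ratio (9) differs from $f_I$ by $\sum\zeta_{\mathcal Tt,p_I}/\sum D_{\mathcal Tt}$ whenever its denominator is nonzero. The teams are independent. Hence the numerator of this difference has mean zero and variance at most $C\sigma^2m|W|$. The denominator has mean at least $c_0m|W|$ and variance at most $Cm|W|^2$. By Chebyshev's inequality, there are constants $m_0$ and $C_1$ such that, for $m\ge m_0$, the ratio (9) is within $C_1\sigma/\sqrt{m|W|}$ of $f_I$ with probability at least $1-e^{-6}/4$.

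Since $\bar G<2\log(T/\varepsilon)$, a large $C_0$ ensures that $m\ge m_0$ and $m\ge n/(2dG)$. It also ensures that $C_1\sigma/\sqrt{m|W|}$ is at most half the length of $H_{I,G}$. If $f_I\notin H_{I,G}$, then at least $G/2$ of the $G$ independent ratios miss $f_I$ by more than this half-length. Therefore

$$\Pr(f_I\notin H_{I,G})\le2^G(e^{-6}/4)^{G/2}=e^{-3G}.\tag{12}$$

Let $\Omega$ be the event that $f_I\in H_{I,\bar G}$ for all clean blocks. Then $\Pr(\Omega^c)\le2T(\varepsilon/T)^3\le\varepsilon$. On $\Omega$, let $\Gamma_I$ be the smallest $G$ such that $f_I\in H_{I,G'}$ for all $G'\ge G$. Outside $\Omega$, put $\Gamma_I=1$.

On $\Omega$, both $b_I$ and $f_I$ belong to $H_{I,\Gamma_I}$. With $U_I=e^{\Gamma_I-1}$, this gives

$$\sqrt{|I|}\,|b_I-f_I|\le v\sqrt{\Gamma_I}=v\phi(U_I).$$

For $G\ge2$, the event $\Gamma_I=G$ implies $f_I\notin H_{I,G/2}$. By (12), $EU_I\le1+\sum_{G\ge2}e^{-1-G/2}<2$. Lemma 1 now applies with $S=S_p$. $\square$

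### A.5 Proof of Theorem 3

We construct errors that satisfy Assumption C and that, with probability $4\varepsilon$, imitate a slope with at most $S$ jumps. All parameters other than the first slope are zero.

For $u\in\mathbb R^T$ and an interval $W\subset\{2,\dots,T\}$, put

$$\Lambda_W(u)=\frac1n\sum_{i=1}^n\sum_{t\in W}Z_{it}(X_{it,1}u_t-X_{i,t-1,1}u_{t-1}).$$

Let $W^+=W\cup(W-1)$ and $\ell=|W^+|\le2|W|$. Then

$$\|\Lambda_W(u)\|\le2M^2\sum_{t\in W^+}|u_t|.\tag{13}$$

Let $\xi$ take the values $1$ and $-1$ with probability $2\varepsilon$ each, and the value $0$ otherwise. Below we construct a random vector $u$, independent of $\xi$ and with finitely many values. Each value has at most $S$ jumps and satisfies $\|u\|^2\ge c\rho(S)$, and

$$V_W:=|\xi|\,\|\Lambda_W(u)\|/\sqrt\ell\preceq C\qquad\text{for every }W.\tag{14}$$

*Reduction.* Let $e^0$ be any errors, independent of $(\xi,u)$, that satisfy Assumption C with constant $\sigma/(8K)$. Put $a=c_1\sigma/\sqrt n$, and consider the model with zero slopes and errors

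$$e_{it}=e^0_{it}+a\xi X_{it,1}u_t.$$

These errors are centered. By (14) and (R2), they satisfy Assumption C if $c_1$ is small enough. Conditionally on $(\xi,u)$, the data have the law of the model with first slope $a\xi u$ and errors $e^0$.

Let $\hat\beta$ be the estimated path of the first slope. On $\{\xi\ne0\}$,

$$\max\{\|\hat\beta\|,\ \|\hat\beta-a\xi u\|\}\ge a\|u\|/2.$$

Hence one of the two norms is at least $a\|u\|/2$ with conditional probability at least $1/2$, given $\xi\neq0$. If it is the first, alternative (i) holds, since $\Pr(\xi\ne0)=4\varepsilon$. If it is the second, alternative (ii) holds for some value of $(\xi,u)$.

*Construction for $S=0$.* Take $u_t=\phi(1/\varepsilon)/\sqrt T$. Then (13) gives $V_W\le2M^2\phi(1/\varepsilon)$, and (14) follows from (R3).

*Construction for $S=1$.* Let $J=\lfloor\frac12\log_2T\rfloor+1$ and $h=\phi(J/\varepsilon)$. Draw $j$ uniformly from $\{J-1,\dots,2J-2\}$, and put

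$$u_t=h2^{-j/2}\mathbf 1\{t\le2^j\}.$$

Since $\log(eT)\le3J$, we have $\|u\|^2=h^2\ge c\rho(1)$.

Let $x_j=\max(2^j/\ell,\ell/2^j)$. By (13) and (5),

$$V_W\le2M^2|\xi|\,h\,x_j^{-1/2}\le2M^2K\phi(U),\qquad U=\max\Big\{1,\frac{|\xi|J}{\varepsilon x_j}\Big\}.$$

As $\sum_jx_j^{-1}\le4$, we have $EU\le17$. Now (R1) gives (14).

*Construction for $S\ge2$.* Let $m=\lfloor S/2\rfloor$. Choose positive integers $J$ and $w$ with $mJw\le T$, and put $h=\phi(J/\varepsilon)$. Divide the first $mJw$ dates into $m$ stretches, each made up of $J$ slots of width $w$. Draw $j$ uniformly from $\{1,\dots,J\}$, let $B_r$ be the $j$th slot of stretch $r$, and put

$$u=hw^{-1/2}\sum_{r=1}^m\varsigma_r\mathbf 1_{B_r},$$

with signs $\varsigma_r$ that depend on $j$. This vector has at most $2m\le S$ jumps, and $\|u\|^2=mh^2$.

To choose the signs, we use the theorem of Bárány and Grinberg (1981): any finite sequence of vectors in the unit ball of a norm on $\mathbb R^d$ can be given signs so that all partial sums have norm at most $2d$. Apply it to $z_r=\Lambda_{\{2,\dots,T\}}(\mathbf 1_{B_r})$, for which (13) gives $\|z_r\|\le2M^2w$. Every sum of $\varsigma_rz_r$ over consecutive indices then has norm at most $8dM^2w$.

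Let $B_r^*=(B_r\cup(B_r+1))\cap\{2,\dots,T\}$. The vector $\Lambda_W(\mathbf 1_{B_r})$ equals $z_r$ if $B_r^*\subset W$, and such indices $r$ are consecutive. It vanishes if $B_r^*$ is disjoint from $W$. In every other case $B_r^*$ contains an endpoint of $W$, which happens for at most four indices. Consequently

$$\|\Lambda_W(u)\|\le8(d+1)M^2h\sqrt w.$$

By (13), we also have $\|\Lambda_W(u)\|\le2M^2h\ell/\sqrt w$. Put $x=\max(1,\ell/w)$ and $y=\max(1,J/x)/\varepsilon$. Since $J/\varepsilon\le xy$, the two bounds and (5) give

$$V_W\le Chx^{-1/2}\le C\phi(y).$$

The interval $W^+$ meets at most $3x$ slots, and each slot is selected with probability $1/J$. Hence $\Pr(V_W\ne0)\le4\varepsilon\min(1,3x/J)\le12/y$, and (R3) gives (14).

Finally, take $w=1$ and $J=\lfloor T/m\rfloor\ge T/S$. Then $\|u\|^2\ge\rho(S)/3$, which proves the main assertion.

*Bounded slopes.* For exponential tails and $S\ge2$, take instead $w=J=\lfloor\sqrt{T/m}\rfloor$. Then $T/S\le4J^2$, so $\log(eT/(S\varepsilon))\le3\log(eJ/\varepsilon)$, and we still have $\|u\|^2\ge c\rho(S)$. In all three constructions, (5) now gives $\max_t|u_t|\le K\phi(1/\varepsilon)$. With $c_1\le1/K$, the slopes are at most $\sigma\phi(1/\varepsilon)/\sqrt n$ in absolute value. Replacing $\sigma$ by $\min\{\sigma,R\sqrt n/\phi(1/\varepsilon)\}$ completes the proof. $\square$

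### A.6 Proof of Theorem 4

The design satisfies D(ii), with $\bar Q_t$ the identity matrix and $M=1$. Suppose that, given the regressors, the errors are independent and centered, with variance at most $\sigma^2/4$. Then D(iii) holds, because the squared coefficients of the $e_{it}$ in $\sum_tw_tZ_{it,a}\Delta e_{it}$ sum to at most $4\sum_tw_t^2$. All parameters other than the first slope are again zero.

*(i)* Let the errors be independent $N(0,\sigma^2/4)$. We use a finite set $\mathcal U$ of unit vectors with at most $S$ jumps, such that no open ball of radius $1/4$ contains more than a fraction $e^{-c_2\rho_*(S)}$ of $\mathcal U$. Here $c_2>0$ is an absolute constant.

For $S=0$, take the two constant unit vectors. For $S=1$, take the $2L$ vectors $\pm2^{-j/2}\mathbf 1_{\{1,\dots,2^j\}}$, whose squared distances are at least $2-\sqrt2$. In these two cases a ball contains at most one element.

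For $S\ge2$, let $m=\lfloor S/2\rfloor$ and $J=\lfloor T/m\rfloor\ge2$. Take the $(2J)^m$ vectors that have one entry $\pm m^{-1/2}$ in each of $m$ fixed disjoint stretches of length $J$ and are zero elsewhere. Two vectors in the same ball differ in fewer than $m/8$ stretches. The fraction in a ball is thus at most $2^m(2J)^{m/8-m}\le(2J)^{-3m/8}$, as required.

Let $\mathbb P_u$ be the law of the data when the first slope is $au$. The likelihood ratio $d\mathbb P_u/d\mathbb P_0$ has second moment $\exp(4na^2/\sigma^2)$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,

$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\mathbb P_u\big(\|\hat\beta-au\|<a/4\big)\le\exp\Big(\frac{2na^2}{\sigma^2}-\frac{c_2\rho_*(S)}2\Big).$$

For $a^2=c_2\sigma^2\rho_*(S)/(8n)$, the right side is at most $e^{-c_2/4}<1$. This proves (i).

*(ii)* Put $\pi=T^{-1/n}\le1/2$ and $H^2=\sigma^2/(8\pi)$. Let the $V_{it}$ be independent of each other and of the regressors, equal to $H$ and $-H$ with probability $\pi$ each, and zero otherwise.

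Under $\mathbb P_0$, the slope is zero and $e_{it}=X_{it,1}V_{it}$. Under $\mathbb P_\tau$, for $\tau=1,\dots,T$, the slope is $H\mathbf 1\{t=\tau\}$, the errors at date $\tau$ are zero, and the other errors are as before. All these models satisfy Assumption D.

Since $\pi^n=1/T$,

$$\frac{d\mathbb P_\tau}{d\mathbb P_0}=T\,\mathbf 1\{X_{i\tau,1}Y_{i\tau}=H\text{ for all }i\}.$$

Under $\mathbb P_0$ these ratios are independent, so their average has variance at most one. The total variation distance between $\mathbb P_0$ and $T^{-1}\sum_\tau\mathbb P_\tau$ is therefore at most $1/2$. It follows that either $\mathbb P_0(\|\hat\beta\|\ge H/2)\ge1/4$, or $\mathbb P_\tau(\|\hat\beta\|<H/2)\ge1/4$ for some $\tau$. In the corresponding model, the event in question implies $T\cdot\mathrm{MSE}_1\ge H^2/4=\sigma^2T^{1/n}/32$. $\square$

### A.7 Proof of Proposition 1

*Block estimates.* Cumulative sums over time give all block estimates of Section 2 in $O(nT)$ operations. In Section 3, use cumulative sums over both time and teams. The ratios and medians for one block then cost $O(\bar G)=O(n)$.

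*Levels $k\ge2$.* For every block $B$ and every length up to $|B|$, store the smallest and the largest $b_I$ among the blocks $I\subset B$ of that length. Proceeding from short blocks to long ones, this costs $O(\sum_h(h+1)T2^{-h})=O(T)$.

An interval $A$ has $O(\log(2|A|))$ maximal blocks, and each block in $A$ lies in one of them. The set of constants that satisfy (b) on $A$ can therefore be found in $O(\log^2(2|A|))$ operations. This set shrinks as $A$ grows. Hence the number of cells is minimized by taking, from left to right, the longest cell for which the set is nonempty.

By doubling and bisection, a cell of length $\ell$ is found in $O(\log^3(2\ell))=O(\sqrt\ell)$ operations. We stop after at most $k+1$ cells, so level $k$ costs $O(\sqrt{kT})$ by the Cauchy–Schwarz inequality. The sum over the levels is $O(T)$.

*Levels $0$ and $1$.* It suffices to find the admissible constants on all initial and all final segments. On $\{1,\dots,\tau\}$, the constraints (b), and the constraints (c) for the first two blocks of each length, accumulate as $\tau$ grows. A running intersection handles them in $O(T)$ operations.

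The last two blocks of length $2^j$ depend on $\tau$ only through $\lfloor\tau/2^j\rfloor$. The same is true of the intersection of their constraints with those for the last two blocks of all greater lengths. These intersections can thus be tabulated from the largest $j$ downward, at cost $O(\sum_jT2^{-j})=O(T)$. The final segments $\{\tau+1,\dots,T\}$ are treated in the same way, using $\lceil\tau/2^j\rceil$. $\square$
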